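\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\pr{\mathsf P}
\def\ep{\mathsf E}
\def\R{\mathbb R}
\def\Sp{\mathbb S}
\def\F{\mathscr F}
\def\G{\mathscr G}
\def\dist{\operatorname{dist}}
\def\vol{\operatorname{vol}}
\def\eps{\epsilon}

\title{Limit Theorems of a Recursive Stochastic Algorithm at a Kink,\\ with Applications to Urn Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic approximation algorithm with step $1/n$ and a differentiable regression function has one phase transition, located where the smallest real part of an eigenvalue of the Jacobian equals $1/2$. Zhang (2016) described both sides of it and applied the results to urns with removal of balls. The regression function of such an urn has kinks, and we ask what happens when the equilibrium lies on one. We show that the transition can split in two. Under the Lindeberg condition and a hyperbolicity condition, we give a necessary and sufficient criterion for the rate $\sqrt n$, and we find the almost sure exponent of convergence when it fails. Between the two transitions the rate is $\sqrt n$, but the limit law has a power tail even for bounded noise. For Morse--Smale direction fields we compute the tail index in every dimension. As an application, we construct balanced seven-colour urns with replacements in $\{-2,\dots,2\}$ whose generating matrices have only the eigenvalues $1$ and $0$, and whose fluctuations have a limit law with any prescribed tail index.
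\end{abstract}

\section{Introduction}

Stochastic approximation (SA) is a standard method for finding a zero of a function observed with noise (see Duflo (1997)). It also describes urn models and the adaptive designs built on them (Laruelle and Pag\`es (2013)). We study the recursion
\begin{equation}\label{SA}
\theta_{n+1}=\theta_n-\frac{h(\theta_n)}{n+1}+\frac{\Delta M_{n+1}+r_{n+1}}{n+1}
\end{equation}
for row vectors in $\R^d$. All sequences are adapted to a filtration $(\F_n)$, the $\Delta M_n$ are martingale differences, and $r_n$ is a remainder. We put the equilibrium at the origin, so $h(0)=0$.

When $h$ is differentiable at $0$, the algorithm is governed by the smallest real part $\rho$ of an eigenvalue of $Dh(0)$. Let $\nu$ be the largest order of a Jordan block whose eigenvalue has real part $\rho$. The following is contained in Zhang (2016), who also treats $\rho=1/2$.

\begin{theorem}
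Suppose that $\theta_n\to0$ a.s., that Assumption \ref{as2} below holds, and that $h$ is differentiable at $0$. If $\rho>1/2$, then $\sqrt n\,\theta_n$ is asymptotically normal. If $0<\rho<1/2$ and $h(x)=xDh(0)+O(|x|^{1+\eps})$ for some $\eps>0$, then $n^\rho(\log n)^{1-\nu}\theta_n$ differs by $o(1)$, almost surely, from a random trigonometric sum in $\log n$.
\end{theorem}

In Zhang's urns the number of balls of a type may be negative, and a type is drawn with probability proportional to the positive part of that number. The regression function is therefore only piecewise smooth. His assumptions keep the equilibrium away from its kinks. This suggests a question. \emph{What replaces $\rho$ when the equilibrium lies on a kink, and is there still a single phase transition?}

At a kink the Jacobian is replaced by a positively homogeneous map $A$, and the equation $\dot x=-A(x)$ induces a flow of directions on the unit sphere. We call the equilibria and closed orbits of this flow \emph{modes}. A mode has a decay exponent $\lambda$, and a total rate $\beta\ge0$ at which it repels neighbouring directions. Put
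\[
\rho_0=\min\lambda,\qquad \rho=\min\{\lambda:\beta=0\}.
\]
These numbers agree for linear $A$, but in general only $\rho_0\le\rho$. Suppose that the flow of directions is Morse--Smale and that no mode has $\lambda=1/2$. We prove that there are three phases.
\begin{itemize}
\item If $\rho_0>1/2$, then $\sqrt n\,\theta_n$ has a limit law with sub-Gaussian tails.
\item If $\rho_0<1/2<\rho$, then $\sqrt n\,\theta_n$ has a limit law $\pi$, and
\[
\pi(|z|>R)=R^{-\kappa+o(1)},\qquad \kappa=\min_{\lambda<1/2}\ \frac{\beta}{1/2-\lambda}.
\]
\item If $\rho<1/2$, then $|\theta_n|=n^{-\lambda+o(1)}$ a.s., where $\lambda<1/2$ belongs to a random mode with $\beta=0$.
\end{itemize}
In the middle phase $\dot x=-A(x)$ has solutions that decay too slowly for the rate $\sqrt n$. The noise removes the algorithm from these solutions, and rare long visits to them produce the tail.

Non-normal limits of SA are not new in themselves. Kersting (1978) obtained them for scalar Robbins--Monro processes. In dimension one $\rho_0=\rho$, so the middle phase is absent. Zhang, Huo, Chen and Xie (2024) and Zhang and Xie (2026) proved convergence of the scaled stationary laws of constant-step algorithms whose mean operator is a directionally differentiable contraction. There every solution of the limiting drift is stable. The normal limits of Davis, Drusvyatskiy and Jiang (2023) for nonsmooth problems rest on smoothness along a manifold, and the expansions of Maulik, Roy and Sadhukhan (2024) in the slow regime require derivatives at the equilibrium. To our knowledge, the threshold $\rho$, the middle phase and the formula for $\kappa$ are new.

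The mechanism has precedents elsewhere. Herzog and Mattingly (2015) showed that additive noise stabilizes explosive polynomial flows in the plane and leaves a power tail. Cline and Pu (2001) discuss how noise affects the stability of nonlinear time series, and Bakhtin and Pajor-Gyulai (2018) estimate the probability of a long stay near an unstable point. Our escape lemma is a quantitative relative of the non-convergence theorems of Pemantle (1990) and Bena\"\i m (1999). Our tail estimate uses a version of the volume lemma of Bowen and Ruelle (1975), and the adjoint form of transversality, which goes back to Ma\~n\'e (1977).

Section 2 determines the rate of convergence, Section 3 computes the tail, and Section 4 treats urns. Auxiliary results and a further example are in the Appendix.

Throughout, $|\cdot|$ is the Euclidean norm, $\Sp$ is the unit sphere, and $\hat z=z/|z|$. Matrices and derivatives act on row vectors from the right, and ${}^{\rm t}$ denotes transposition. For a path $U$ on $[0,1]$ we write $\|U\|=\sup_t|U(t)|$. The positive constants $c,C$ may change from line to line.

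\section{Limit Theorems}

We begin with the conditions on the regression function and the noise.

\begin{assumption}\label{as1}
The function $h$ is Lipschitz near $0$, and $A(x)=\lim_{t\downarrow0}h(tx)/t$ exists for every $x$. There is an open cone $O\subset\R^d\setminus\{0\}$ on which $A$ is $C^1$, such that on each compact subset of $O$ the Lipschitz constant of $h(t\,\cdot)/t-A$ tends to $0$ as $t\downarrow0$.
\end{assumption}

Then $A$ is Lipschitz, $A(tx)=tA(x)$ for $t>0$, and $h(x)=A(x)+o(|x|)$. The complement of $O$ contains the kinks.

\begin{assumption}\label{as2}
For a deterministic positive definite matrix $\Gamma$ and every $\eps>0$, almost surely,
\begin{gather*}
\frac1n\sum_{m\le n}\ep\big[|\Delta M_m|^2\mathbb I\{|\Delta M_m|\ge\eps\sqrt n\}\,\big|\,\F_{m-1}\big]\to0,\\
\frac1n\sum_{m\le n}\ep\big[(\Delta M_m)^{\rm t}\Delta M_m\,\big|\,\F_{m-1}\big]\to\Gamma,\qquad \sum_{m\le n}r_m=o(\sqrt n).
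\end{gather*}
\end{assumption}

Let $\varphi_t$ be the flow of $\dot x=-A(x)$. Then $f_t=e^{t/2}\varphi_t$ is the flow of $\dot z=z/2-A(z)$, and $g_t(x)=\varphi_t(x)/|\varphi_t(x)|$ is a flow on $\Sp$. Write $f=f_1$ and $g=g_1$. A point $x$ is \emph{regular} if $\varphi_t(x)\in O$ for almost every $t\in\R$. The flows are differentiable at regular points (Proposition \ref{A1}).

A \emph{mode} is an equilibrium or a closed orbit $\Lambda$ of $(g_t)$ that consists of regular points. Let $x\in\Lambda$ and let $P>0$ be a period, arbitrary for an equilibrium. Let the eigenvalues of $D\varphi_P(x)$ have moduli $e^{-\mu_1P},\dots,e^{-\mu_dP}$. Define $\lambda=\lambda(\Lambda)$ and $\beta=\beta(\Lambda)$ by
\begin{equation}
\varphi_P(x)=e^{-\lambda P}x,\qquad \beta=\sum_{j=1}^d(\lambda-\mu_j)^+ .
\end{equation}
For an equilibrium, $A(x)=\lambda x$ and the $\mu_j$ are the real parts of the eigenvalues of $DA(x)$. The vectors $x$ and $A(x)$ are eigenvectors of $D\varphi_P(x)$ with eigenvalue $e^{-\lambda P}$. So $\lambda$ occurs among the $\mu_j$ at least once for an equilibrium and at least twice for a closed orbit. The mode is \emph{hyperbolic} if $\lambda$ occurs no more often than this. A hyperbolic mode with $\beta=0$ is called \emph{dominant}. By linearization, a dominant mode is asymptotically stable for $(g_t)$.

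\begin{assumption}\label{as3}
There are finitely many disjoint compact invariant sets $\Lambda_i\subset\Sp$, and a continuous function $\ell$ on $\Sp$ that is constant on each of them and strictly decreasing along all other orbits of $(g_t)$. Each $\Lambda_i$ is either
\begin{itemize}
\item \emph{fast}: $|\varphi_t(x)|\le Ce^{-\lambda_it}$ for all $x\in\Lambda_i$ and $t\ge0$, with $\lambda_i>1/2$; or
\item \emph{slow}: a hyperbolic mode with $\lambda(\Lambda_i)<1/2$.
\end{itemize}
\end{assumption}

When $\Lambda_i$ is a mode we take $\lambda_i=\lambda(\Lambda_i)$ and $\beta_i=\beta(\Lambda_i)$. In all cases we put $\gamma_i=1/2-\lambda_i$. Neither smoothness nor hyperbolicity is required on the fast sets. The next two theorems determine the rate of convergence.

\begin{theorem}\label{T1}
Suppose that $\theta_n\to0$ a.s., that Assumptions \ref{as1}--\ref{as3} hold, and that no slow mode is dominant. Let $B$ be a standard Brownian motion. Then
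\begin{equation}\label{SDE}
dZ(t)=\big(Z(t)/2-A(Z(t))\big)\,dt+dB(t)\,\Gamma^{1/2}
\end{equation}
has a unique invariant probability $\pi$, and $\sqrt n\,\theta_n\overset{D}\to\pi$ (stably).
\end{theorem}

\begin{theorem}\label{T2}
Suppose that $\theta_n\to0$ a.s., that Assumptions \ref{as1}--\ref{as3} hold, and that some slow mode is dominant. Then there is a random slow dominant mode $\Lambda$ such that
\[
\dist(\hat\theta_n,\Lambda)\to0\quad\text{and}\quad \frac{\log|\theta_n|}{\log n}\to-\lambda(\Lambda)\qquad a.s.
\]
In particular, $\sqrt n\,|\theta_n|\to\infty$ a.s.
\end{theorem}

\begin{remark}\label{generic}
Suppose that $O=\R^d\setminus\{0\}$. Assumption \ref{as3} holds if $(g_t)$ is Morse--Smale and no mode has $\lambda=1/2$; for the function $\ell$ see Conley (1978). For $d\le3$ this is a $C^1$-open and dense condition on $A|_{\Sp}$, by Peixoto (1962). The borderline value $\lambda=1/2$ is not treated in this paper.
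\end{remark}

We turn to the proofs, which use unit blocks of logarithmic time. Given maps $A_k$, define $\Psi_k(z,U)=e^{1/2}X(1)$, where
\begin{equation}\label{block}
X(t)=z-\int_0^tA_k(X(s))\,ds+U(t),\qquad 0\le t\le1 .
\end{equation}
A \emph{block system} is a sequence $Z_{k+1}=\Psi_k(Z_k,U_k)$, adapted to a filtration $(\G_k)$, with the following properties.
\begin{itemize}
\item[(B1)] The $A_k$ are deterministic and have a common Lipschitz constant. Moreover $|A_k(x)-A(x)|\le\eps_k|x|$ with $\eps_k\to0$. For each compact $E\subset O$, the Lipschitz constant of $A_k-A$ on $rE$ tends to $0$ uniformly in $r>0$.
\item[(B2)] $U_k$ is a $\G_{k+1}$-measurable c\`adl\`ag path, and $w_k=\|U_k\|$ satisfies $\ep[w_k^2|\G_k]\le C$. The Prokhorov distance between the law of $U_k$ given $\G_k$ and the law of $V(t)=\int_0^te^{-s/2}dB(s)\Gamma^{1/2}$ is bounded by a deterministic null sequence.
\end{itemize}
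The diffusion (\ref{SDE}) at integer times is a block system, with $A_k=A$ and i.i.d.\ $U_k$. By Proposition \ref{B1}, the paths $X_k(t)=e^{k/2}\theta_{\lfloor e^{k+t}\rfloor}$ solve (\ref{block}) for all large $k$, almost surely, with data satisfying (B1) and (B2). The block system started from $X_{k_0}(0)$ therefore coincides with the algorithm with probability tending to one as $k_0\to\infty$. It suffices to treat block systems.

We also use the following case of Delarue and Menozzi (2010, Theorem 1.1). Since its drift is Lipschitz and $\Gamma$ is nonsingular, (\ref{SDE}) has a time-one transition density with
\begin{equation}\label{DM}
c\,e^{-C|y-f(z)|^2}\le p(z,y)\le Ce^{-c|y-f(z)|^2}.
\end{equation}

A \emph{$\delta$-chain} is a finite or infinite sequence of nonzero vectors with $|z_{j+1}-f(z_j)|\le\delta|z_j|$. Proposition \ref{A2} shows that a chain spends all but a bounded number of steps in disjoint intervals $I_i$, one for each $\Lambda_i$. On $I_i$ its direction is near $\Lambda_i$ and its norm has exponential rate about $\gamma_i$, or smaller if $\Lambda_i$ is fast. No $\gamma_i$ vanishes. Hence, for small $\delta$, every $\delta$-chain with all $|z_j|>K$ satisfies $\sum_j|z_j|^{-2}\le C/K^2$.

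Call step $j$ \emph{quiet} if $w_j\le\delta|Z_j|$. By Proposition \ref{A1}(i), consecutive quiet steps with large indices form a $C\delta$-chain. Let $\tau=\inf\{j\ge k:|Z_j|\le K\}$. Summing Chebyshev's inequality over the position of the first step that is not quiet gives, for large $k$,
\begin{equation}\label{quiet}
\pr\big(\text{some step }j\in[k,\tau)\text{ is not quiet}\,\big|\,\G_k\big)\le C/(\delta K)^2 .
\end{equation}

\begin{lemma}\label{L1}
Let $\Lambda$ be a slow mode with $\beta>0$. There is a constant $C_\Lambda$ such that, for every $\eta>0$, there are $a,\delta,K,k_0$ with the following property. For $k\ge k_0$, on $\{|Z_k|>K\}$,
\[
\pr\big(\text{step $j$ is quiet and }\dist(\hat Z_j,\Lambda)<a\text{ for all }k\le j\le k+C_\Lambda\log|Z_k|\,\big|\,\G_k\big)\le\eta .
\]
\end{lemma}

\begin{proof}
We show that two independent continuations of the system are unlikely both to stay near $\Lambda$.

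\emph{Step 1: an expanding cone.} Floquet theory gives a continuous $Df$-invariant splitting $\R^d=E_x^+\oplus E_x^-$, $x\in\Lambda$, in which $E_x^+\ne\{0\}$ corresponds to the $\mu_j<\lambda$. There are constants $b_+>b_->e^{1/2-\lambda}>1$ and continuous adapted norms $|\cdot|_x$ in which $Df$ multiplies lengths by at least $b_+$ on $E^+$ and by at most $b_-$ on $E^-$. Put $Q_x(v)=|v^+|_x-|v^-|_x$ and $b=(b_++b_-)/2$. Then
\begin{equation}\label{cone}
Q_{g(x)}(vDf(x))\ge b\,Q_x(v)+c|v| .
\end{equation}
The cone over $\Lambda$ is a $C^1$ submanifold of $\R^d\setminus\{0\}$. Its tangent space at $x$ is spanned by $x$ and $A(x)$, and so lies in $E_x^-$.

Condition on $\G_k$, and let $Z,Z'$ be independent continuations from $Z_k$. Let $E$ be the event that both behave as in the statement. We must prove $\pr(E)\le\eta^2$. Let $x_j\in\Lambda$ be a nearest point to $\hat Z_j$, and put
\[
\Delta_j=Z_j-Z_j',\qquad q_j=Q_{x_j}(\Delta_j),\qquad W_j=w_j+w_j' .
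\]

\emph{Step 2: propagation.} Fix a small $\sigma>0$. Take $a$ and $\delta$ much smaller than $\sigma$, and $k_0$ large. On $E$, Proposition \ref{A1} and (\ref{cone}) show that $|\Delta_j|\le\sigma|Z_j|$ implies
\begin{equation}\label{qrec}
q_{j+1}\ge b\,q_j-C_1W_j,\qquad |\Delta_{j+1}|\le C_1\sigma|Z_{j+1}|,
\end{equation}
where $C_1$ does not depend on $\sigma$ or $\eta$. The term $c|v|$ in (\ref{cone}) absorbs both the linearization error and the change from $g(x_j)$ to $x_{j+1}$.

Suppose that $\sigma<|\Delta_{j+1}|/|Z_{j+1}|\le C_1\sigma$. Both points are within $Ca|Z_{j+1}|$ of the cone over $\Lambda$. Hence $\Delta_{j+1}$ is within $(o_\sigma(1)+Ca/\sigma)|\Delta_{j+1}|$ of its tangent space at $x_{j+1}$, which forces $q_{j+1}<0$. Thus the bound $|\Delta_j|\le\sigma|Z_j|$ persists for as long as $q_j$ stays positive.

By (B2) there is an $M$ such that, for every $T$, the inequality $C_1\sum_{l\ge0}b^{-l-1}W_{k+T+l}\le M-1$ fails with probability at most $\eta^2/2$. Suppose that it holds, that $E$ occurs, and that
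\begin{equation}\label{start}
q_{k+T}\ge M,\qquad |\Delta_{k+T}|\le\sigma|Z_{k+T}| .
\end{equation}
Induction in (\ref{qrec}) gives $q_{k+T+l}\ge b^l$ throughout the time window. On the other hand, Proposition \ref{A2}(ii) gives $q_{k+T+l}\le C|Z_{k+T+l}|\le C|Z_k|b_-^{T+l}$. Take $C_\Lambda=2/\log(b/b_-)$. If $K$ is large, depending on $T$, the two bounds contradict each other at the end of the window.

\emph{Step 3: the start.} It remains to choose $T$ so that $E$ occurs without (\ref{start}) with probability at most $\eta^2/2$. Put $x=x_k$. With $N_x$ as in Proposition \ref{A1}, define
\[
S_0=0,\qquad S_{j+1}=S_jDf(g_j(x))+N_{g_j(x)}(U_{k+j}-U'_{k+j}).
\]
Suppose first that all these noise paths are independent copies of $V$. Then $\ep|S_T^-|\le Cb_-^T$. Also $S_T^+=\zeta Df_{T-1}(g(x))$, where $\zeta$ is $S_1^+$ plus an independent vector. Therefore $|S_T^+|\ge cb_+^T|\zeta|$ and $\pr(|\zeta|\le r)\le Cr$. It follows that $Q_{g_T(x)}(S_T)\to\infty$ in probability, uniformly in $x$. By (B2) we can fix $T$ so that, for the actual noise and all large $k$,
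\[
\pr\big(Q_{g_T(x)}(S_T)<M+1\big)\le\eta^2/4 .
\]
Now let $a,\delta\to0$ and $k_0\to\infty$. On $E$, both $Z_{k+j}$ and $Z'_{k+j}$ equal $|Z_k|(f_j(x)+o(1))$ for $j\le T$. This gives the second part of (\ref{start}). Since $\Delta_k=0$, Proposition \ref{A1}(ii) also gives
\[
|q_{k+T}-Q_{g_T(x)}(S_T)|\le o(1)\sum_{j<T}W_{k+j}.
\]
The right side eventually exceeds $1$ with probability at most $\eta^2/4$.
\end{proof}

\begin{lemma}\label{L2}
There is a constant $C_*$ such that, for every $\eta>0$, there are $\delta$, $K\ge e$ and $k_0$ with the following property. For $k\ge k_0$, on $\{|Z_k|>K\}$, one of the following occurs with conditional probability at least $1-\eta$:
\begin{itemize}
\item[(a)] $\tau\le k+C_*\log|Z_k|$;
\item[(b)] all steps $j\ge k$ are quiet, and $I_i$ is infinite for a slow dominant mode $\Lambda_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma \ref{L1} to each slow mode that is not dominant, with error probabilities summing to at most $\eta/2$. Apply Proposition \ref{A2} with the smallest resulting $a$ (any small $a$ if there is no such mode) and with $\eps=\min_i|\gamma_i|/2$. Let $T$ be its constant. Decrease $\delta$ as required, and take $K\ge e^{T+1}$ so large that (\ref{quiet}) is at most $\eta/2$.

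The first index $s_i$ of $I_i$ is a stopping time. So, with probability at least $1-\eta$, all steps before $\tau$ are quiet, and the chain $(Z_j)_{k\le j\le\tau}$ satisfies
\begin{equation}\label{length}
|I_i|\le C\log|Z_{s_i}|
\end{equation}
for every slow mode that is not dominant and has $s_i<\tau$. Proposition \ref{A2}(ii) gives (\ref{length}) for fast sets too, because $|Z_j|>K$ before $\tau$. The constant $C$ does not depend on $\eta$, since $T\le\log K$.

If $\tau=\infty$, some $I_i$ is infinite, and (b) holds. Suppose that $\tau<\infty$. A nonempty interval of a slow dominant mode ends at $\tau$, so its length is at most $1+2T/\gamma_i$ by the lower bound in Proposition \ref{A2}(ii). Thus (\ref{length}) holds whenever $s_i<\tau$. A quiet step increases $\log|Z_j|$ by at most a fixed constant, the number of intervals is bounded, and at most $T\le\log|Z_k|$ indices lie outside them. This gives (a).
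\end{proof}

\noindent{\sc Proof of Theorem \ref{T1}.} Alternative (b) is now impossible. Suppose that $|Z_k|>K$. Put $t_0=k$ and, while $t_i<\tau$, put $L_i=\log|Z_{t_i}|$ and $t_{i+1}=t_i+\lceil C_*L_i\rceil$. We have
\[
\log(e+|Z_{j+1}|)\le\log(e+|Z_j|)+C+\log(1+w_j),
\]
and the last term has bounded conditional fourth moment. Hence the conditional $L^4$ norm of $\log(e+|Z_{t_{i+1}}|)$ is at most $C_2L_i$, with $C_2$ independent of $\eta$. Choose $\eta$ with $C_2^2\sqrt\eta\le1/4$. By Lemma \ref{L2} and the Cauchy--Schwarz inequality,
\[
\ep\big[L_{i+1}^2\mathbb I\{\tau>t_{i+1}\}\,\big|\,\G_{t_i}\big]\le L_i^2/4\quad\text{on }\{\tau>t_i\}.
\]
Since $\tau-k\le(C_*+1)\sum_iL_i\mathbb I\{\tau>t_i\}$, Minkowski's inequality gives
\begin{equation}\label{return}
\ep[(\tau-k)^2|\G_k]\le C\log^2(e+|Z_k|),\qquad k\ge k_0.
\end{equation}
So the ball $\{|z|\le K\}$ is visited a.s., and the times between visits have bounded conditional second moments. Decomposing at the last visit, we see that the probability of no visit in $[k-m,k]$ is at most $o(1)+C\sum_{j>m}j^{-2}$ as $k\to\infty$. The displacement during $m$ steps after a visit is bounded in probability. Therefore $(Z_k)$ is tight.

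Apply (\ref{return}) to the diffusion. Together with the lower bound in (\ref{DM}), it shows that the diffusion at integer times is an aperiodic positive Harris chain. This chain has a unique invariant probability $\pi$, and its transition kernels satisfy $P_T(z,\cdot)\to\pi$ in total variation (Meyn and Tweedie (2009, Theorem 13.0.1)). By uniqueness, $\pi$ is invariant for the diffusion. By the upper bound in (\ref{DM}) and dominated convergence, the convergence is uniform for bounded $z$.

Write $\log n=k+t$ with $0\le t<1$, so that $\sqrt n\,\theta_n=e^{t/2}X_k(t)$. Fix $T$ and $R$. By (B1), (B2) and Gronwall's inequality, the law of this vector given $\G_{k-T}$ is within $o(1)$ of $P_{T+t}(Z_{k-T},\cdot)$ in the Prokhorov metric, uniformly on $\{|Z_{k-T}|\le R\}$. Letting $n$, $T$ and $R$ tend to infinity in this order proves convergence to $\pi$. The hypotheses remain true after conditioning on an event in any $\F_m$ and discarding the first $m$ steps. So the convergence is stable. \hfill$\Box$

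\medskip
\noindent{\sc Proof of Theorem \ref{T2}.} Let $E$ be the event that $w_j/|Z_j|\to0$ and that, for some slow dominant mode, $\dist(\hat Z_j,\Lambda_i)\to0$ and $j^{-1}\log|Z_j|\to\gamma_i$. Use Lemma \ref{L2} with $\eta=1/2$. On alternative (b), $|Z_j|$ grows exponentially, while $w_j\le j$ eventually by the Borel--Cantelli lemma. The sequence is then eventually a $\delta$-chain for every $\delta>0$. Proposition \ref{A2}, with arbitrarily small $a$ and $\eps$, shows that (b) implies $E$ almost surely.

Let $a'$ and $T$ be the constants of Proposition \ref{A2} used in Lemma \ref{L2}. Consider the open set of those $z$ with $|z|>e^TK$ whose direction is within $a'$ of a slow dominant mode. A chain started there never enters $\{|z|\le K\}$. By (\ref{quiet}), from this set (b) occurs with probability at least $1/2$. From $\{|z|\le K\}$ this set is reached in one step with probability at least $c>0$ for large $k$, by (B1), (B2) and (\ref{DM}).

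Together with Lemma \ref{L2}, this gives $\pr(E|\G_k)\ge c/4$ for all large $k$. L\'evy's zero--one law yields $\pr(E)=1$. On $E$, Proposition \ref{A1}(i) gives $X_k(t)=\varphi_t(Z_k)+o(|Z_k|)$ uniformly in $t$, and the theorem follows. \hfill$\Box$

\section{Tails of the limit law}

A slow mode that is not dominant leaves the rate $\sqrt n$ intact, but it changes the tail of $\pi$. To obtain the exact index we need transversality.

\begin{assumption}\label{as4}
Every point of $\Sp$ is regular and every $\Lambda_i$ is a hyperbolic mode. There is an $\omega_0>0$ such that every vector tangent to $\Sp$ at any point $x$ is a sum $v'+v''$ of tangent vectors with
\[
v'Dg_t(x)=O(1),\qquad v''Dg_{-t}(x)=O(e^{-\omega_0t})\qquad(t\to+\infty).
\]
\end{assumption}

The last condition expresses that stable and unstable manifolds meet transversally. So Assumption \ref{as4} holds for the Morse--Smale flows of Remark \ref{generic}. It also allows kinks, provided that orbits spend zero time on them.

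\begin{theorem}\label{T3}
Let $\pi$ be the limit law in Theorem \ref{T1}.
\begin{itemize}
\item[(i)] If there is no slow mode, then $\int e^{c|z|^2}\pi(dz)<\infty$ for some $c>0$.
\item[(ii)] If there is a slow mode, then $\pi(|z|>R)\ge R^{-\kappa-o(1)}$ as $R\to\infty$, where
\[
\kappa=\min_{\Lambda_i\ \mathrm{slow}}\ \frac{\beta_i}{1/2-\lambda_i}\in(0,\infty).
\]
\item[(iii)] If in addition Assumption \ref{as4} holds, then $\pi(|z|>R)=R^{-\kappa+o(1)}$.
\end{itemize}
\end{theorem}

The index does not depend on $\Gamma$. Part (ii) and Fatou's lemma give the following consequence for the algorithm.

\begin{corollary}
In case (ii), $\sqrt n\,\theta_n$ is bounded in probability, but $n^{q/2}\ep|\theta_n|^q\to\infty$ for every $q>\kappa$.
\end{corollary}

\noindent{\sc Proof of Theorem \ref{T3}.} Let $Z_{j+1}=\Psi(Z_j,V_j)$ be the stationary diffusion at integer times. The $V_j$ are independent copies of $V$. By (\ref{DM}), $\pi$ has a bounded density, which is bounded away from zero on compact sets.

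(i) Proposition \ref{A2}, applied to true orbits, gives an integer $T$ with $|f_T(z)|\le|z|/2$ for all $z$. Hence $|Z_T|\le|Z_0|/2+C\sum_{j<T}\|V_j\|$. By iteration, $|Z_0|$ is stochastically dominated by a geometrically weighted sum of i.i.d.\ sub-Gaussian variables.

For (ii) and (iii) we fix the noise and estimate the volume of the starting points that follow a given chain. Let $\Lambda\subset\Sp$ and $\omega\in\R$ be as in Proposition \ref{B3}, and let $L(x)=e^\omega Df(x)/|f(x)|$. Let $(z_j)_{j\le t}$ be a $\delta$-chain with directions in $\Lambda$, and suppose that $\|V_j\|\le\delta|z_j|$. Put
\[
y_j=e^{\omega j}(Z_j-z_j)/|z_j| .
\]
Given $\eps>0$, Proposition \ref{A1}(ii) provides a $\delta_1\in(0,1/2)$ such that, for small $\delta$,
\begin{equation}\label{yrec}
y_{j+1}=y_jL(\hat z_j)+e_j(y_j)\qquad\text{whenever }|Z_j-z_j|\le\delta_1|z_j| .
\end{equation}
Here $e_j$ is $\eps$-Lipschitz, and $e_j(0)=e^{\omega(j+1)}(\Psi(z_j,V_j)-z_{j+1})/|z_{j+1}|$. By Kirszbraun's theorem we extend $e_j$ to $\R^d$ with the same constant.

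Given $\eps_0>0$, we choose parameters in the following order. First take $d|\omega|\le\eps_0$. This fixes the constant $c_0$ of Proposition \ref{B3}. Then take $\eps\le c_0/2$ with $(1-\eps/c_0)^{-d}\le e^{\eps_0}$, then $\delta_1$, and finally $\delta$.

(ii) Let $\Lambda=\Lambda_i$ be a slow mode, and take a small $\omega\in(0,\gamma_i)$. Let $z_j=f_j(Kx)$ with $x\in\Lambda_i$, so that $|z_j|$ is of order $Ke^{\gamma_ij}$. The event $\{\|V_j\|\le j+1\text{ for all }j\ge0\}$ has positive probability. On it,
\[
\sum_j|e_j(0)|^2\le CK^{-2}\sum_j(j+1)^2e^{2(\omega-\gamma_i)j}\le CK^{-2}.
\]
Fix $K$ so large that (\ref{yrec}) applies and that the lower bound of Proposition \ref{B2} applies with $r=\delta_1$. By that bound and Proposition \ref{B3}, the starting points for which $\sum_{j\le t}|y_j|^2\le\delta_1^2$ have volume at least $ce^{-(\beta_i+3\eps_0)t}$. Since $\omega>0$, the extended recursion for these points is the true one. They satisfy $|Z_0|\le2K$ and $|Z_t|\ge|z_t|/2$. As $Z_0$ is independent of the noise,
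\[
\pi(|z|\ge ce^{\gamma_it})\ge c\,e^{-(\beta_i+3\eps_0)t}\qquad\text{for all integers }t\ge1 .
\]
Since $\eps_0$ is arbitrary, (ii) follows.

(iii) Fix $0<q<\kappa$. Then $c_q=\min_i(\beta_i-q\gamma_i)>0$, where the minimum is over all modes, fast ones included. Take $\eps_0=c_q/(2q+8)$, $\Lambda=\Sp$ and $-\omega_0<\omega<0$. Put $K=\log R$ and $t_R=\lceil\log^2R\rceil$.

Call the noise \emph{good} if $\|V_j\|\le\delta'K$ for all $0\le j\le t_R$. Here $\delta'\le\delta$ is fixed so small that trajectories outside $\{|z|\le K\}$ are $\delta$-chains. The noise fails to be good with probability at most $Ct_Re^{-cK^2}$, which is smaller than any power of $1/R$. For good noise, $|Z_0|\le K$ implies $|Z_1|\le C_3K$.

Fix good noise. For $R'\ge K$ and $t\le t_R$, let $E_t(R')$ be the set of points $z$ with $K<|z|\le C_3K$ whose trajectory, driven by $V_1,V_2,\dots$, stays outside $\{|z|\le K\}$ for $t$ steps and ends with norm greater than $R'$. We claim that
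\begin{equation}\label{vol}
\vol E_t(R')\le CK^d(K/R')^q\,e^{-c_qt/2}.
\end{equation}
By Proposition \ref{A3}, these trajectories fall into at most $Ce^{\eps_0t}$ classes, within each of which they are relatively $\delta_1$-close at all times. Take a representative $(z_j)_{0\le j\le t}$ of a class, with its intervals $I_i$. Every member of the class satisfies (\ref{yrec}), and $\sum_j|y_j|^2\le\delta_1^2/(1-e^{2\omega})$. By Propositions \ref{B2} and \ref{B3}, the starting points of the class have volume at most
\[
CK^d\exp\Big(-\sum_i\beta_i|I_i|+3\eps_0t\Big).
\]
Proposition \ref{A2} gives $\log(R'/K)\le\sum_i\gamma_i|I_i|+\eps_0t+C$. Therefore
\[
\sum_i\beta_i|I_i|\ge\sum_i(q\gamma_i+c_q)|I_i|\ge q\log(R'/K)+(c_q-q\eps_0)t-C .
\]
Summing over the classes proves (\ref{vol}).

Now let $\tau=\inf\{j\ge1:|Z_j|\le K\}$. By stationarity and decomposition at the last visit to the ball,
\[
\pi(|z|>R)=\sum_{t\ge1}\pr\big(|Z_0|\le K,\ \tau>t,\ |Z_t|>R\big).
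\]
The vector $Z_1$ has a bounded density and is independent of $V_1,V_2,\dots$. So (\ref{vol}), with $R'=R$, bounds the sum over $t\le t_R$ by $CK^{d+q}R^{-q}$ for large $R$. The rest of the sum is at most
\[
\big(\ep[\tau^2;\,|Z_0|\le K]\big)^{1/2}\;\pr\big(|Z_0|\le K,\ \tau>t_R\big)^{1/2}.
\]
The first factor is $O(\log K)$, by (\ref{return}) for a fixed smaller ball. The second is smaller than any power of $1/R$, by (\ref{vol}) with $R'=K$. Letting $q\uparrow\kappa$ completes the proof. \hfill$\Box$

\section{Urn models}

In the generalized Friedman urn of Zhang (2016), the composition $Y_n$ may have negative entries. Type $k$ is drawn with probability $Y_{n,k}^+/\sum_lY_{n,l}^+$, and row $k$ of a random matrix $D_{n+1}$ is added to $Y_n$. Suppose that the $D_n$ are i.i.d.\ with mean $H$, the generating matrix. Then $Y_n/n$ satisfies (\ref{SA}) with regression function $\theta-\theta^+H/\sum_l\theta_l^+$. This function can have a kink wherever a coordinate vanishes.

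Zhang assumes that the off-diagonal entries of $H$ are nonnegative, and that its leading eigenvalue, normalized to be $1$, has positive eigenvectors. With bounded replacements the urn is then asymptotically normal at rate $\sqrt n$ whenever the other eigenvalues have real part below $1/2$. We show that without the two sign conditions the spectrum of $H$ gives no control of the tail, even for a balanced urn.

Fix $0<p<1$ and $0<b\le1$. The types are $0,\pm1,\pm2,\pm3$. For $x\in\R^2$ put
\[
l_{\pm1}(x)=\pm x_1,\qquad l_{\pm2}(x)=\pm x_2,\qquad l_{\pm3}(x)=\pm(x_1+x_2).
\]
At time $1$ the urn holds one ball, of type $0$. After each draw we generate a vector $u\in\mathbb Z^2$, and we add one ball of type $0$ and $l_k(u)$ balls of each type $k\ne0$. If type $0$ was drawn, the coordinates of $u$ are independent symmetric signs. Otherwise $u$ has the following law.
\[
\begin{array}{c|ccc}
\text{probability}&\text{type }\pm1\text{ drawn}&\text{type }\pm2\text{ drawn}&\text{type }\pm3\text{ drawn}\\ \hline
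1-p&(0,0)&(0,0)&(0,0)\\
p(1-b)&(0,1)&(1,0)&(-1,-1)\\
pb&(-1,2)&(2,-1)&(-1,-1)
\end{array}
\]
All replacements lie in $\{-2,\dots,2\}$, and every row of $D_n$ sums to $1$.

Let $m_k$ be the mean of $u$ when type $k$ is drawn. Row $0$ of $H$ is $(1,0,\dots,0)$, and the block of the other six types is $(l_j(m_k))_{k,j}$. This block has square zero, because $m_{-k}=m_k$ and $l_{-k}=-l_k$. So for all $p$ and $b$, the matrix $H$ has the simple eigenvalue $1$, and all its other eigenvalues are $0$.

\subsection{Convergence Results}

We have $Y_{n,0}=n$ and $Y_{n,k}=l_k(\xi_n)$ for $k\neq0$, where $\xi_n=(Y_{n,1},Y_{n,2})$. The sequence $\theta_n=\xi_n/n$ satisfies (\ref{SA}) with $r_n=0$, bounded $\Delta M_n$, and
\begin{gather*}
h(x)=x-\frac{pF(x)}{1+S(x)},\qquad S(x)=|x_1|+|x_2|+|x_1+x_2|,\\
F(x)=|x_1|\,(-b,1+b)+|x_2|\,(1+b,-b)-|x_1+x_2|\,(1,1).
\end{gather*}
On the negative quadrant $F(x)=xG$, and on the positive quadrant $F(x)=-xG$, where
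\[
G=\begin{pmatrix}1+b&-b\\-b&1+b\end{pmatrix}.
\]
This matrix has eigenvalue $1$ on $(1,1)$ and eigenvalue $1+2b$ on $(1,-1)$. For $x\ne0$ with $x_1\ge0\ge x_2$,
\begin{equation}\label{angle}
x_1F_2(x)-x_2F_1(x)=b(x_1+x_2)^2+2\min(x_1^2,x_2^2)>0 .
\end{equation}
The remaining quadrant is obtained by exchanging coordinates. Hence the directions of $\dot x=F(x)$ have exactly two equilibria, $u_\pm=\pm(1,1)/\sqrt2$. Every other direction moves from $u_-$ to $u_+$, and spends a bounded time in $\{x_1x_2\le0\}$.

\begin{theorem}\label{T4}
For all $0<p<1$ and $0<b\le1$, we have $Y_n/n\to(1,0,\dots,0)$ a.s.
\end{theorem}

\begin{proof}
Let $\Phi_t$ be the flow of $F$. In the positive and negative quadrants, $|x_1+x_2|$ is comparable to $|x|$ and changes at the exponential rates $-1$ and $1$, respectively. Thus $|\Phi_t(x)|\le Ce^t|x|$ for $t\ge0$. A solution of $\dot\theta=-h(\theta)$ has the form $\theta(t)=e^{-t}\Phi_{s(t)}(\theta(0))$, where $\dot s=p/(1+S(\theta))\le p$. Hence $|\theta(t)|\le Ce^{-(1-p)t}|\theta(0)|$, and $0$ is globally asymptotically stable. The sequence $\theta_n$ is bounded, and $n^{-1}\sum_{m\le n}\Delta M_m\to0$ a.s. Under these conditions the Kushner--Clark theorem (Zhang (2016, Theorem A.1 and Remark A.1)) gives $\theta_n\to0$ a.s.
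\end{proof}

\subsection{Limiting Distribution}

\begin{theorem}
For $p\ne1/2$, the vector $(Y_{n,1},Y_{n,2})/\sqrt n$ converges in distribution to a law $\pi$. If $p<1/2$, then $\pi$ has sub-Gaussian tails. If $p>1/2$, then
\[
\pi(|z|>R)=R^{-\kappa+o(1)},\qquad \kappa=\frac{4bp}{2p-1}.
\]
Every $\kappa\in(0,\infty)$ occurs.
\end{theorem}

\begin{proof}
Here $A(x)=x-pF(x)$. The difference $h-A=pFS/(1+S)$ has Lipschitz constant $O(r)$ on the ball of radius $r$. So Assumption \ref{as1} holds, with $O$ the complement of the three lines $l_k=0$. By Theorem \ref{T4}, the probability of drawing type $0$ tends to one, so Assumption \ref{as2} holds with $\Gamma=I_2$.

The flow $(g_t)$ is the direction flow of $pF$. By (\ref{angle}) it crosses the three lines at nonzero speed, so all points are regular. The modes are $u_+$, with $\lambda=1+p$ and $\beta=0$, and $u_-$, with $\lambda=1-p$ and $\beta=2bp$. Both are hyperbolic. Assumption \ref{as3} holds with $\ell(x)=-x_1-x_2$. Assumption \ref{as4} holds with $v'=0$ at $u_-$ and $v''=0$ elsewhere. Theorems \ref{T1} and \ref{T3} now apply.
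\end{proof}

\begin{remark}
For $p=3/4$ and $b=1/12$ we get $\kappa=1/2$. The fluctuations of this urn are of order $\sqrt n$, and their limit law has no mean.
\end{remark}

\appendix

\section{ODE methods for the flow of directions}

For regular $x\in\Sp$, let $y$ solve $y(t)=v-\int_0^ty(s)DA(\varphi_s(x))\,ds+U(t)$, and write
\[
e^{1/2}y(1)=vDf(x)+N_x(U).
\]
Since $DA$ is bounded, the matrices $Df(x)^{\pm1}$ are uniformly bounded, $|N_x(U)|\le C\|U\|$, and $N_x(V)$ is a centred normal vector with covariance between $cI$ and $CI$. By dominated convergence, $Df$ is continuous on the set of regular points. Part (ii) below shows that it is indeed the derivative of $f$.

\begin{proposition}\label{A1}
Assume (B1).
\begin{itemize}
\item[(i)] The solution of (\ref{block}) is Lipschitz in $(z,U)$, uniformly in $k$, and $|X(t)-\varphi_t(z)|\le C(\eps_k|z|+\|U\|)$.
\item[(ii)] Let $\Lambda\subset\Sp$ be a compact set of regular points, and let $\eps>0$. There are $\delta$ and $k_0$ such that
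\[
\big|\Psi_k(z,U)-\Psi_k(z',U')-(z-z')Df(x)-N_x(U-U')\big|\le\eps\big(|z-z'|+\|U-U'\|\big)
\]
whenever $k\ge k_0$, $x\in\Lambda$, $r>0$, and $|z-rx|$, $|z'-rx|$, $\|U\|$, $\|U'\|$ are at most $\delta r$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) is Gronwall's inequality. For (ii), let $E_x$ be the set of $s\in[0,1]$ with $\dist(\varphi_s(x),O^c)\le a$. Its measure is upper semicontinuous in $x$ and decreases to $0$ as $a\downarrow0$. By Dini's theorem it does so uniformly on $\Lambda$. Fix a small $a$.

By (i), the two solutions stay within $C(\delta+\eps_k)r$ of $r\varphi_s(x)$. Consider the difference
\[
A_k(X(s))-A_k(X'(s))-(X(s)-X'(s))DA(\varphi_s(x)).
\]
For $s\notin E_x$ it is $o(1)|X(s)-X'(s)|$, uniformly as $\delta\to0$ and $k\to\infty$, by (B1). For $s\in E_x$ its norm is at most $C|X(s)-X'(s)|$. Integrating and applying Gronwall's inequality gives (ii).
\end{proof}

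\begin{proposition}\label{A2}
Suppose that Assumption \ref{as3} holds, and let $a,\eps>0$. There are $a',\delta>0$ and $T<\infty$ with the following property. For a $\delta$-chain, let $I_i$ be the smallest integer interval that contains all $j$ with $\dist(\hat z_j,\Lambda_i)<a'$. If $\Lambda_i$ is dominant and $I_i\neq\emptyset$, extend $I_i$ to the end of the chain. Then:
\begin{itemize}
\item[(i)] the $I_i$ are disjoint, they cover all but at most $T$ indices, and $\dist(\hat z_j,\Lambda_i)<a$ on $I_i$;
\item[(ii)] for $j\le l$ in $I_i$ we have $\log(|z_l|/|z_j|)\le(\gamma_i+\eps)(l-j)+T$, and if $\Lambda_i$ is a mode we also have $\log(|z_l|/|z_j|)\ge(\gamma_i-\eps)(l-j)-T$.
\end{itemize}
\end{proposition}

\begin{proof}
We may decrease $a$. For a large integer $T_1$, we have $T_1^{-1}\log|f_{T_1}(x)|\le\gamma_i+\eps/2$ on $\Lambda_i$, with the corresponding lower bound on modes. If $a$ and $\delta$ are small, these bounds hold with $\eps$ in place of $\eps/2$ for any $T_1$ steps of a chain that start within $a$ of $\Lambda_i$. Thus (ii) follows from (i).

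We use two facts about $\ell$. First, given a compact set disjoint from $\bigcup\Lambda_i$, every step of a chain from that set lowers $\ell(\hat z_j)$ by a fixed amount, if $\delta$ is small. Second, suppose that $s$ is not one of the values $\ell(\Lambda_i)$. Then $g$ maps $\{\ell\le s\}$ into $\{\ell<s\}$, so for small $\delta$ no chain leaves $\{\ell\le s\}$. Using finitely many levels $s$, we can make $\sup_{j<l}(\ell(\hat z_l)-\ell(\hat z_j))$ smaller than any given positive number.

A chain that leaves the $a$-neighbourhood of $\Lambda_i$ visits the shell $a\le\dist(\cdot,\Lambda_i)\le Ca$. For small $a$ this shell misses $\bigcup\Lambda_i$, so $\ell$ then drops by some $c(a)>0$. If $a'$ and $\delta$ are small, the second fact shows that this cannot happen between two visits to the $a'$-neighbourhood. For a dominant mode, asymptotic stability keeps the chain within $a$ for all time after its first such visit, again for small $a'$ and $\delta$. The $a$-neighbourhoods are disjoint, hence so are the $I_i$. By the first fact, each gap between them has bounded length.
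\end{proof}

\begin{proposition}\label{A3}
Suppose that Assumption \ref{as3} holds and that all $\Lambda_i$ are modes. Given $\delta_1,\eps>0$ and $C_3>1$, there are $\delta$ and $C$ with the following property. For all $K$ and $t$, the $\delta$-chains $(z_j)_{0\le j\le t}$ with $K\le|z_0|\le C_3K$ can be divided into at most $Ce^{\eps t}$ classes, so that any two chains in one class satisfy $|z_j-z_j'|\le\delta_1|z_j|$ for all $j$.
\end{proposition}

\begin{proof}
The map $f$ induces a Lipschitz homeomorphism of the compact manifold obtained from $\R^d\setminus\{0\}$ by identifying $z$ with $2z$. Because of $\ell$, its non-wandering set lies over the modes. There it is a translation of finitely many circles and tori, as is seen in the coordinates $(s,u)\mapsto e^uf_s(x)$. Topological entropy equals the entropy on the non-wandering set (see Katok and Hasselblatt (1995)), so it is zero.

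Consequently, for large $T$, the shell $\{1\le|z|<2\}$ can be cut into at most $e^{\eps T/2}$ small pieces such that orbits from one piece stay relatively $\delta_1/4$-close for $T$ steps. Closeness lifts from the quotient because $f$ is Lipschitz. For small $\delta$, any $T$ steps of a chain stay as close as we wish to a true orbit. At the times $0,T,2T,\dots$, record $\lfloor\log_2|z_j|\rfloor$ and the piece that contains the rescaled point. The recorded integer has $O(T)$ possible increments. So there are at most $C(CTe^{\eps T/2})^{t/T+1}$ records, which is at most $Ce^{\eps t}$ if $T$ is large.
\end{proof}

\section{Basic results for martingales and matrices}

\begin{proposition}\label{B1}
Suppose that $\theta_n\to0$ a.s.\ and that Assumptions \ref{as1} and \ref{as2} hold. On an enlarged probability space there are $A_k,U_k,\G_k$ satisfying (B1) and (B2) such that, almost surely for all large $k$, the path $X_k(t)=e^{k/2}\theta_{\lfloor e^{k+t}\rfloor}$ solves (\ref{block}) with $z=X_k(0)$ and $U=U_k$.
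\end{proposition}

\begin{proof}
Put $n(s)=\lfloor e^s\rfloor$ and $h_k(x)=e^{k/2}h(e^{-k/2}x)$. For $n(k)<m\le n(k+1)$ put $\zeta_m=e^{k/2}\Delta M_m/m$. Summing (\ref{SA}) gives
\[
X_k(t)=X_k(0)-\int_0^th_k(X_k(s))\,ds+\sum_{n(k)<m\le n(k+t)}\zeta_m+R_k(t).
\]
Here $R_k$ consists of the partial sums of $e^{k/2}r_m/m$ and a discretization error $O(e^{-k/2})$. By the assumptions and summation by parts, the following four quantities tend to $0$ a.s., all indices running over block $k$:
\begin{gather*}
e^{-k/2}\|X_k\|,\qquad \|R_k\|,\qquad \sum_m\ep\big[|\zeta_m|^2(|\zeta_m|\wedge1)\,\big|\,\F_{m-1}\big],\\
\max_m\Big|\sum_{j\le m}\big(\ep[\zeta_j^{\rm t}\zeta_j|\F_{j-1}]-e^kj^{-2}\Gamma\big)\Big| .
\end{gather*}
Choose a deterministic positive sequence $\delta_k\to0$ that a.s.\ bounds all four for large $k$.

Let $\chi$ be a Lipschitz cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. By Assumption \ref{as1}, the maps
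\[
A_k(x)=A(x)+\chi(e^{-k/2}|x|/\delta_k)\,(h_k(x)-A(x))
\]
satisfy (B1) for large $k$.

Consider the first index in block $k$ at which a partial sum in the third or fourth quantity exceeds $\delta_k$. This index is predictable. From it to the end of the block, replace the $\Delta M_m$ by independent $N(0,\Gamma)$ vectors. Replace $R_k$ by $0$ if $\|R_k\|>\delta_k$. Let $U_k$ be the resulting noise path, and let $\G_k$ be $\F_{n(k)}$ enlarged by the auxiliary vectors up to time $n(k)$. Almost surely only finitely many blocks are changed.

The modified arrays satisfy the Lindeberg and covariance conditions with the deterministic bound $\delta_k+O(e^{-k/2})$. Doob's inequality gives the moment bound in (B2). The martingale functional central limit theorem (Hall and Heyde (1980)) applies to any choice of one conditional law for each $k$, and this gives the uniform convergence in (B2).
\end{proof}

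For $d\times d$ matrices $L_0,\dots,L_{t-1}$, define $\mathcal D:\R^{d(t+1)}\to\R^{dt}$ and $J$ by
\[
\mathcal Dy=(y_{j+1}-y_jL_j)_{0\le j<t},\qquad J=\det(\mathcal D\mathcal D^*)^{1/2}.
\]
We write $\|\cdot\|_2$ for the Euclidean norm on these spaces, and $v_d$ for the volume of the unit ball of $\R^d$.

\begin{proposition}\label{B2}
Suppose that $\mathcal D\mathcal D^*\ge c_0^2I$, where $0<c_0\le1$. Let $e_j:\R^d\to\R^d$ be $\eps$-Lipschitz with $\eps\le c_0/2$, and let $y=y(y_0)$ solve $y_{j+1}=y_jL_j+e_j(y_j)$. Then
\[
\vol\{y_0:\|y\|_2\le r\}\le v_d\,r^dJ^{-1}(1-\eps/c_0)^{-d(t+1)} .
\]
If $\|(e_j(0))_j\|_2\le c_0r/4$, this volume is at least $v_d(c_0r/4)^dJ^{-1}(1+\eps/c_0)^{-d(t+1)}$.
\end{proposition}

\begin{proof}
By mollification and passage to the limit, we may assume that the $e_j$ are $C^1$. Write $e(y)=(e_j(y_j))_j$. Let $Py\in\R^d$ be the orthogonal projection of $y$ onto $\ker\mathcal D$, in orthonormal coordinates. The linear map $(P,\mathcal D)$ has determinant $\pm J$, and its singular values are at least $c_0$. Hence $\mathcal T(y)=(Py,\mathcal Dy-e(y))$ is a diffeomorphism. Its Jacobian lies between the two numbers $J(1\mp\eps/c_0)^{d(t+1)}$, and $\|\mathcal T(y)-\mathcal T(0)\|_2\ge c_0\|y\|_2/2$.

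The triangular map $\mathcal S(y)=(y_0,\mathcal Dy-e(y))$ is a diffeomorphism with Jacobian $1$, and $\mathcal T\circ\mathcal S^{-1}$ preserves the second component. Setting that component equal to zero, we find that $y_0\mapsto Py(y_0)$ is a diffeomorphism of $\R^d$ with the same Jacobian bounds. Now $\|y\|_2\le r$ implies $|Py|\le r$, which gives the upper bound. Under the additional hypothesis, $|Py|\le c_0r/4$ implies $\|y\|_2\le r/\sqrt2$, which gives the lower bound.
\end{proof}

Taking $e_j=0$ in this proof shows that
\begin{equation}\label{gram}
J^2=\det\sum_{j=0}^t\Pi_j\Pi_j^{\rm t},\qquad \Pi_j=L_0\cdots L_{j-1}.
\end{equation}

\begin{proposition}\label{B3}
Suppose either that $\Lambda$ is a mode and $\omega\ne\mu_j-\lambda$ for all $j$, or that Assumption \ref{as4} holds, $\Lambda=\Sp$ and $-\omega_0<\omega<0$. Put $L(x)=e^\omega Df(x)/|f(x)|$. Let $L_j=L(\hat z_j)$, where $(z_j)_{j\le t}$ is a $\delta$-chain with directions in $\Lambda$.
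\begin{itemize}
\item[(i)] There is a $c_0\in(0,1]$ such that $\mathcal D\mathcal D^*\ge c_0^2I$ for all small $\delta$ and all $t$.
\item[(ii)] Given $\eps>0$, if the parameters $a$ and $\delta$ in Proposition \ref{A2} are small enough, then
\[
\Big|\log J-\sum_i\beta_i|I_i|\Big|\le(d|\omega|+\eps)\,t+C .
\]
\end{itemize}
\end{proposition}

\begin{proof}
(i) We first show that, for $x\in\Lambda$, the equation $p_j=L(g_j(x))p_{j+1}$, $j\in\mathbb Z$, has no nonzero bounded solution in column vectors. For a solution and any row vector $v$,
\[
vp_0=e^{\omega j}\,vDf_j(x)\,p_j/|f_j(x)|,\qquad j\in\mathbb Z .
\]
In the first case, the right side tends to $0$ as $j\to+\infty$ or as $j\to-\infty$ on each Floquet subspace. So $p_0=0$. In the second case, taking $v=x$ and $j\to+\infty$ gives $xp_0=0$, and then $g_j(x)p_j=0$ for all $j$. For tangent $v$ it follows that $vp_0=e^{\omega j}vDg_j(x)p_j$. Letting $j\to+\infty$ for $v'$ and $j\to-\infty$ for $v''$ again gives $p_0=0$.

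Extend the chain to $\mathbb Z$ by true orbits, and extend $p=(p_1,\dots,p_t)$ by zeros. Then $(\mathcal D^*p)_j=p_j-L_jp_{j+1}$. For small $\delta$ we have
\[
\max_j|p_j|\le C\max_j|(\mathcal D^*p)_j| .
\]
Otherwise, take counterexamples with $\delta\to0$ and $C\to\infty$, normalize the maximum of $|p_j|$ to $1$, and shift its position to $0$. A subsequence converges to a bounded nonzero solution along a true orbit, which is impossible.

Apply the last inequality to the sequence $e^{-\alpha|j-k|}p_j$. For a small fixed $\alpha>0$, the error made in commuting the weight with $\mathcal D^*$ is absorbed by the left side. Thus $|p_k|\le2C\max_je^{-\alpha|j-k|}|(\mathcal D^*p)_j|$. Squaring and summing over $k$ proves (i).

(ii) The matrix $\mathcal D\mathcal D^*$ is block tridiagonal, with spectrum in $[c_0^2,C]$. Cut the time interval in two. The two diagonal parts are the matrices of the two subintervals. The Schur complement also has spectrum in $[c_0^2,C]$, and it differs from the corresponding diagonal part by a matrix of rank at most $d$. Hence $\log J$ is additive up to a bounded error for each cut.

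Along $T_1$ steps of a true orbit in a mode, (\ref{gram}) gives, uniformly in the starting point,
\[
\log J=T_1\sum_{j=1}^d(\lambda-\mu_j+\omega)^++o(T_1).
\]
The upper bound is Hadamard's inequality in a basis adapted to the Floquet subspaces. For the lower bound, $\det(I+\Pi_{T_1}\Pi_{T_1}^{\rm t})$ is at least the square of the volume expansion on the expanding subspace. The sum above differs from $\beta$ by at most $d|\omega|$.

Choose $T_1$ large. Then choose $a$ and $\delta$ so small that, on any $T_1$ consecutive steps in $I_i$, the value of $\log J$ is within $1$ of its value on a true orbit in $\Lambda_i$. Cut each $I_i$ into such blocks. The number of remaining indices is bounded, and (ii) follows.
\end{proof}

\section{An example}

The middle phase occurs in every dimension $d\ge2$, even when $h$ is smooth away from its zero and satisfies the classical Robbins--Monro stability condition.

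\begin{example}
Let $0<b<a$ and $a-b<1/2<a+b$. Let $e_1=(1,0,\dots,0)$ and
\[
h(x)=\Big(a+(1+b)\frac{x_1}{|x|}\Big)x-|x|\,e_1,\qquad h(0)=0 .
\]
Let $r_n=0$, and let the coordinates of the $\Delta M_n$ be independent symmetric signs. Then $\sqrt n\,\theta_n$ converges in distribution, and its limit law has tail index
\[
\kappa=\frac{d-1}{1/2-a+b}.
\]
\end{example}

\begin{proof}
The function $h$ is Lipschitz, and $h(x)x^{\rm t}=(a+bx_1/|x|)|x|^2\ge(a-b)|x|^2$. So $\theta_n\to0$ a.s.\ by the Robbins--Monro theorem (Duflo (1997)). Here $A=h$, and the directions follow $\dot x=e_1-x_1x$ on $\Sp$. This is the Morse--Smale flow from the pole $-e_1$ to the pole $e_1$. At $\pm e_1$ we have $\lambda=a\pm b$, and the other $d-1$ eigenvalues of $DA$ equal $a\pm(1+b)$. Thus $e_1$ is fast and dominant, while $-e_1$ is slow with $\beta=d-1$. Theorems \ref{T1} and \ref{T3} apply.
\end{proof}

\begin{thebibliography}{99}

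\bibitem{BP} {\sc Bakhtin, Y.} and {\sc Pajor-Gyulai, Z.} (2018). Tails of exit times from unstable equilibria on the line. arXiv:1810.05341.

\bibitem{Be} {\sc Bena\"\i m, M.} (1999). Dynamics of stochastic approximation algorithms. {\em Lecture Notes in Math.} {\bf 1709} 1--68. Springer.

\bibitem{BR} {\sc Bowen, R.} and {\sc Ruelle, D.} (1975). The ergodic theory of Axiom A flows. {\em Invent. Math.} {\bf 29} 181--202.

\bibitem{CP} {\sc Cline, D. B. H.} and {\sc Pu, H. H.} (2001). Stability of nonlinear time series: what does noise have to do with it? {\em IMS Lecture Notes Monogr. Ser.} {\bf 37} 151--170.

\bibitem{Co} {\sc Conley, C.} (1978). {\em Isolated Invariant Sets and the Morse Index}. Amer. Math. Soc.

\bibitem{DDJ} {\sc Davis, D.}, {\sc Drusvyatskiy, D.} and {\sc Jiang, L.} (2023). Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632.

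\bibitem{DeM} {\sc Delarue, F.} and {\sc Menozzi, S.} (2010). Density estimates for a random noise propagating through a chain of differential equations. {\em J. Funct. Anal.} {\bf 259} 1577--1630.

\bibitem{Du} {\sc Duflo, M.} (1997). {\em Random Iterative Models}. Springer.

\bibitem{HH} {\sc Hall, P.} and {\sc Heyde, C. C.} (1980). {\em Martingale Limit Theory and Its Application}. Academic Press.

\bibitem{HM} {\sc Herzog, D. P.} and {\sc Mattingly, J. C.} (2015). Noise-induced stabilization of planar flows I, II. {\em Electron. J. Probab.} {\bf 20}. arXiv:1404.0957, arXiv:1404.0955.

\bibitem{KH} {\sc Katok, A.} and {\sc Hasselblatt, B.} (1995). {\em Introduction to the Modern Theory of Dynamical Systems}. Cambridge Univ. Press.

\bibitem{Ke} {\sc Kersting, G. D.} (1978). A weak convergence theorem with application to the Robbins--Monro process. {\em Ann. Probab.} {\bf 6} 1015--1025.

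\bibitem{LP} {\sc Laruelle, S.} and {\sc Pag\`es, G.} (2013). Randomized urn models revisited using stochastic approximation. {\em Ann. Appl. Probab.} {\bf 23} 1409--1436.

\bibitem{Ma} {\sc Ma\~n\'e, R.} (1977). Characterizations of AS diffeomorphisms. {\em Lecture Notes in Math.} {\bf 597} 389--394. Springer.

\bibitem{MRS} {\sc Maulik, K.}, {\sc Roy, P.} and {\sc Sadhukhan, T.} (2024). Asymptotic properties of generalized elephant random walks. arXiv:2406.19383.

\bibitem{MT} {\sc Meyn, S.} and {\sc Tweedie, R. L.} (2009). {\em Markov Chains and Stochastic Stability}, 2nd ed. Cambridge Univ. Press.

\bibitem{Pei} {\sc Peixoto, M. M.} (1962). Structural stability on two-dimensional manifolds. {\em Topology} {\bf 1} 101--120.

\bibitem{Pem} {\sc Pemantle, R.} (1990). Nonconvergence to unstable points in urn models and stochastic approximations. {\em Ann. Probab.} {\bf 18} 698--712.

\bibitem{Z} {\sc Zhang, L.-X.} (2016). Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. {\em Ann. Appl. Probab.} {\bf 26} 3630--3658.

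\bibitem{ZHCX} {\sc Zhang, Y.}, {\sc Huo, D.}, {\sc Chen, Y.} and {\sc Xie, Q.} (2024). Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023.

\bibitem{ZX} {\sc Zhang, Y.} and {\sc Xie, Q.} (2026). Steady-state convergence of stochastic approximation. arXiv:2609.14922.

\end{thebibliography}
\end{document}
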